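# Near-Optimal Prices and Review Bonuses with Many Risky Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopoly platform sells any number of products, with independent unknown qualities, to short-lived buyers who write a review only if a bonus covers their private cost. We work in discrete time, allow arbitrary finitely supported priors and review distributions, and measure a scheme by its discounted loss relative to full information. We construct a scheme that is computed from one-product stopping problems and surveys of buyers. It knows neither the cost distribution nor the discount factor $1-1/T$. In every market, its loss is $O(\log T)$ times that of a planner who knows both and observes every cost. The factor does not depend on the number of products. It is an absolute constant if the cost distribution is concave and either reporting is sufficiently expensive or buyers can try a product without giving up their purchase. In general no constant is possible: for arbitrarily large $T$, every scheme that does not know the cost distribution loses a factor $(\log T)^{1/3-o(1)}$ in some market. Even with known uniform costs, approximating the optimal loss within a constant is NP-hard when $T$ is written in binary.

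## 1 Introduction

A platform that pays for reviews usually has many products it could ask about. It must decide which product to have reviewed, how much to offer, and what to sell to the buyers who turn the offer down. It seldom knows in advance how buyers will respond to a bonus.

Zhang, Cheng and Weng (2022), henceforth ZCW, study the joint design of prices and bonuses with one risky product, one safe product, conclusive good news and a known distribution of reporting costs. Their central instrument is Partial Coverage: a small bonus draws buyers with low reporting costs to the risky product, while everyone else buys the safe one.

With several risky products, Partial Coverage changes the problem. Buyers who decline the bonus should get the product that currently looks best. That product is itself uncertain and may be replaced later. Hence the cost of learning slowly about one product depends on what is known about all the others. The problem is no longer a collection of separate bandit arms, and its dynamic program grows exponentially with the number of products.

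This paper gives an approximate solution for any number of independent products. We compare *losses* relative to full information. This is more demanding than comparing profits, because a scheme can earn almost the optimal profit while spending far too much on learning. Write the discount factor as $1-1/T$. There are three results.

First, one scheme has loss at most $O(\log T)$ times the first-best loss in every market (Proposition 4.5). It knows the priors and review distributions of the products, but neither $T$ nor the cost distribution. Its loss includes all rents paid to reviewers, so the guarantee covers both profit and welfare.

Second, for concave cost distributions the factor is $O(\log(2+\kappa))$, where $\kappa$ compares the long-run value of a review with the scale of reporting costs. In the exponential model with uniform costs, ZCW's standing assumption bounds $\kappa$ by $g/(g-s)$, where $g$ and $s$ are the good and safe flow utilities. The guarantee is then uniform in the number of products, their priors and the period length. If buyers can try a product without giving up their purchase, then $\kappa=0$.

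Third, a power of $\log T$ is unavoidable in general. Without knowledge of the cost distribution, even a decision maker with unlimited computing power who sees each buyer's cost can be forced to lose a factor $(\log T)^{1/3-o(1)}$ (Proposition 5.1). With known uniform costs, the optimal loss is NP-hard to approximate within a constant when $T$ is written in binary (Proposition 5.2).

The upper bound rests on one observation. To cut its regret substantially, any policy must review the current leader, review a large share of the leader's rivals, or find one product that is much better than the leader. A lottery over products imitates the first two routes. One-product stopping problems detect the third.

## 2 Literature Review

The closest paper is ZCW, which adds private reporting costs to the exponential bandit of Keller, Rady and Cripps (2005). We keep their buyers, prices and content-neutral bonuses. Kremer, Mansour and Perry (2014) and Frazier et al. (2014) induce exploration through recommendations and payments, respectively, when feedback is free. Abernethy et al. (2015) buy data from agents with private costs and prove worst-case learning bounds.

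Without reporting costs, our main model is solved by the index rule of Gittins (1979). Approximation results for costly inspection include Scully and Doval (2024) and Chawla et al. (2024). They concern total reward or total cost, and the alternatives interact only through the final selection. Closer to our criterion, Sellke and Valiant (2026) prove that Thompson sampling on independent arms makes at most twice the optimal expected number of mistakes. There, feedback is free and comes from the arm being used.

Lizzeri, Shmaya and Yariv (2024) separate the project that is explored from the project that is used. They characterize optimal policies for two projects with Poisson news and show that index rules fail. We know of no earlier guarantee relative to the Bayes-optimal loss for the many-product version of either their problem or ZCW's.

Several ingredients are borrowed. Sampling a leader and a posterior-weighted rival follows Russo (2020). Ranking one-product experiments by gain relative to cost is in the spirit of Goel, Khanna and Null (2009). Randomized stopping is a rent-or-buy device, applied to information purchases by Ma and Tzamos (2023). Doubling phases are standard for latency objectives (Blum et al., 1994), and pricing from a trimmed sample follows Dhangwatnotai, Roughgarden and Yan (2015). Our lower bounds embed set cover and its online version (Alon et al., 2009).

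## 3 Model Set Up

There are $N$ products, produced at no cost. Product $i$ has a hidden type in a finite set, which determines its quality $\theta_i\in[0,g]$. Types are independent across products. A product with only one type is safe. Given the types, all reviews are independent, and each review of $i$ is drawn from a distribution on a finite set that depends on the type of $i$.

Let $p\in(0,1]$ bound the informativeness of a review in the following sense. For each product there is a distribution $\nu_i$ such that, under every type, the review distribution is at least $(1-p)\nu_i$. One can always take $p=1$.

**Timing.** One buyer arrives in each period $t=1,2,\dots$. The discount factor is $1-1/T$, where $T\ge4$. Reviews are truthful and public. The state $x$ is the profile of posterior beliefs. Let $\mu_i(x)$ be the posterior mean quality, and call a product $a=a(x)$ with the highest mean the *leader*. With $\theta^*=\max_i\theta_i$, define the regrets
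$$\rho_i(x)=\mathbb E[\theta^*-\theta_i\mid x],\qquad \rho(x)=\min_i\rho_i(x)=\rho_a(x).$$
Write $P_jf(x)$ for the expectation of $f$ after one more review of $j$. These operators commute, and $P_j\rho_i=\rho_i$ and $P_j\rho\le\rho$.

**Buyer's Surplus.** A buyer wants one unit and has outside option zero. She privately knows her cost of writing a review. Costs are independent of each other and of everything else, with distribution $H$ on a bounded interval $[0,\bar c]$. As in ZCW, an indifferent buyer does what the seller asks. Put
$$H^{-1}(u)=\inf\{b\ge0:H(b)\ge u\},\qquad C(u)=\int_0^uH^{-1}(v)\,dv.$$
Monotonicity of $H^{-1}$ gives
$$uH^{-1}(u/2)\le2C(u).\tag{1}$$

**Seller's Policy.** Our seller prices every product at its posterior mean and may offer a bonus $b$ for a review of one product $j$. A buyer with cost at most $b$ buys $j$ and reviews it. Any other buyer takes the leader. The revenue forgone on a reviewer is
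$$e_j(x)=\chi\,[\mu_a(x)-\mu_j(x)],\qquad\text{where }\chi=1.$$
We also cover a *trial version*, $\chi=0$, in which the reviewer buys the leader and tries $j$ on the side.

The *seller's loss* is the expected discounted sum of $\theta^*$ minus profit. Conditional on the state, he loses $\rho(x)$ on a non-reviewer and $\rho(x)+e_j(x)+b$ on a reviewer.

**Social Planner.** The *social loss* is the expected discounted sum of $\theta^*$ minus the quality consumed, plus reporting costs. Let $L^*$ be its minimum for a planner who knows $H$ and $T$, observes costs, and dictates purchases and reviews. By the Bellman equation, she can give non-reviewers the leader and assign all buyers below a cost threshold to one product $j$. If these buyers have probability $u$, her expected loss in the period is
$$\rho(x)+ue_j(x)+C(u).\tag{2}$$
Under any mechanism with voluntary participation, the seller's loss is at least the social loss, which is at least $L^*$.

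The following condition is used only where stated.

**Assumption 3.1.** For some $A\ge1$, we have $H^{-1}(vu)\le AvH^{-1}(u)$ for all $u,v\in(0,1]$.

It holds with $A=1$ if $H$ is concave on $[0,\bar c]$. It holds with $A=\max h/\min h$ if $H$ has a continuous positive density $h$ on that interval.

## 4 Model Analysis

Proposition 4.5 is the main result. We first describe the scheme, then bound its loss over one phase, and then compare it with the planner. Proofs not given here are in the appendix.

### 4.1 Seller's Strategy

The scheme runs in phases $k=2,3,\dots$. Within phase $k$, put $S=2^k$.

**Survey.** For $S$ periods, the seller sells the leader and asks each buyer for her reporting cost. Her answer does not affect her own terms, so she answers truthfully. A seller who knows $H$ can draw this sample himself. Order the answers as $c_{(1)}\le\dots\le c_{(S)}$, and define
$$\hat\ell(\rho)=\min_{i\in\{4,8,16,\dots,S\}}\Big\{\frac Si\rho+c_{(i)}\Big\},\qquad \hat\ell_j(x)=\hat\ell(\rho(x))+e_j(x).$$
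To *buy a review* of $j$ means to post the minimizing bonus $c_{(i)}$ until somebody accepts. We call $\hat\ell_j(x)$ its *nominal price*. It adds up the estimated cost of waiting, the bonus and the forgone revenue.

**Bargains.** A *bargain* at $x$ consists of a product $j\ne a$ and a stopping rule for buying at most $S$ reviews of $j$ alone, such that the resulting state $x'$ satisfies
$$S\,\mathbb E[(\mu_j(x')-\mu_a(x))^+]>4\,\mathbb E[\text{total nominal price}].\tag{3}$$

**Rivals.** Let $i^*$ be the product of highest quality, with ties broken by index. When $\rho(x)>0$, define
$$w_j(x)=\frac{\mathbb E[(\theta_j-\theta_a)\mathbf 1\{i^*=j\}\mid x]}{\rho(x)}.$$
These weights are nonnegative and sum to one.

After the survey, the seller repeats the following step until the phase ends. If $\rho(x)=0$, he ends the phase. Otherwise, if there is a bargain, he carries one out. If there is none, he draws an action from Table 1.

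| Action | Probability proportional to |
|---|---|
| End the phase | $100/(S\rho(x))$ |
| Buy one review of the leader | $4/\hat\ell_a(x)$ |
| Buy one review of rival $j$ | $8w_j(x)/\hat\ell_j(x)$ |

Table 1: The lottery used when there is no bargain.

In ZCW's terms, reviewing the leader is Full Coverage and reviewing another product is Partial Coverage.

Finding a bargain takes $N-1$ backward inductions, each over the review counts of a single product. Since $S$ never exceeds the date at which these are performed, for a fixed number of review outcomes each period needs a number of arithmetic operations polynomial in $N$, the number of types and the date.

Nominal prices are accurate enough at all levels of regret simultaneously.

**Lemma 4.1.** *Each survey has an associated random variable $Z\ge1$, independent of the types and the earlier history, with $\mathbb EZ^2\le K_0$ for an absolute constant $K_0$. Conditional on the survey:*

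1. *The seller's expected undiscounted loss while buying one review of $j$ at $x$ is at most $Z\hat\ell_j(x)$.*
2. *For all $\rho\ge0$ and $u\in(0,1]$, we have $\min\{\hat\ell(\rho),S\rho\}\le H^{-1}(u)+4Z\rho/u$.*

### 4.2 Seller's Value Function

Fix a survey. Consider an auxiliary problem in which one buys reviews at nominal prices and pays $S\rho$ on stopping. Define its value $F$ as the decreasing limit of
$$F^0=S\rho,\qquad F^{n+1}=\min\{S\rho,\ \min_j(\hat\ell_j+P_jF^n)\}.$$
Then $0\le F\le S\rho$ and
$$F=\min\{S\rho,\ \min_j(\hat\ell_j+P_jF)\}.\tag{4}$$
Let $D_j=F-P_jF$ be the value of a free review of $j$. The scheme never computes $F$. The next lemma shows that it nevertheless reduces $F$ in proportion to what it spends.

**Lemma 4.2.** *We have $D_j\ge0$ everywhere. At a state with $\rho>0$ and no bargain,*
$$100\,\frac{F}{S\rho}+4\,\frac{D_a}{\hat\ell_a}+8\sum_jw_j\frac{D_j}{\hat\ell_j}\ge1.$$

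Charge a phase the nominal prices of its reviews, plus $S\rho$ at the state where it ends, if it ends.

**Lemma 4.3.** *Given the survey and the starting state $x$, the expected charge of a phase is at most $112F(x)+S\rho(x)/4$.*

*Proof.* Use the potential $112F+S\rho/4$, set to zero when the phase ends. Both terms are bounded supermartingales under any sequence of reviews.

A bargain lowers expected regret by $\mathbb E[(\mu_j(x')-\mu_a(x))^+]$. By (3), the fall in the second term pays for it.

For a lottery, let $\zeta$ be the sum of the weights in Table 1. The expected charge is $112/\zeta$. By Lemma 4.2, the expected fall in $F$ is at least $1/\zeta$.

Sum over the first $n$ steps and let $n\to\infty$. ∎

### 4.3 Welfare Analysis

Let $y_t$ be the state at the start of period $t$ under the planner's optimal policy, and let $(j_t,u_t)$ be her action. The sequence $\bar\rho_t=\mathbb E\rho(y_t)$ is nonincreasing. For $n\ge0$, define
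$$V_n=\sum_{t=1}^n\mathbb Eu_t,\qquad
B_n=\sum_{t=1}^n\mathbb E\Big[u_tH^{-1}\Big(\frac{u_t}2\sqrt{t/n}\Big)\Big],\qquad
X_n=\chi\sum_{t=1}^n\mathbb E[u_t\rho_{j_t}(y_t)].$$
Here $V_n$ is her expected number of reviews in $n$ periods. The quantity $B_n$ is the bonus bill for collecting the same reviews more slowly, and $X_n$ bounds the revenue forgone on the reviewers.

Let $x^k$ be the state at the start of phase $k$, and let $R_k=\mathbb E\rho(x^k)$. Quantities attached to a phase that never starts count as zero.

**Lemma 4.4.** *For every phase $k$ and every integer $n\ge0$,*
$$\mathbb E[F(x^k)\mid\text{survey }k]\le16ZnR_k+2S\bar\rho_{n+1}+\mathbf 1\{pV_n>1/2\}(B_n+X_n).$$

Put $\bar h=\sup_{b>0}H(b)/b$. Define $\kappa=pTg\bar h$ if $\chi=1$, and $\kappa=0$ if $\chi=0$.

**Proposition 4.5.** *There is an absolute constant $K$ such that, in every market of Section 3, the seller's loss $L$ under the scheme of Section 4.1 satisfies*
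$$L\le K\log(2+pT)\,L^*.\tag{5}$$
*Under Assumption 3.1, it also satisfies*
$$L\le K\big(A+\log(2+\kappa)\big)L^*.\tag{6}$$

The social loss of the scheme obeys the same bounds. They also remain true if $L^*$ is replaced by the loss of a profit-maximizing seller who may use any mechanism with voluntary participation.

The logarithm in (5) appears because each phase may pay again for information that the planner bought once. Under Assumption 3.1, a later phase can wait for cheaper reviewers, so the repeated bonuses form a geometric series. Waiting does not reduce the revenue forgone on a reviewer, which leaves the term in $\kappa$.

### 4.4 Comparative Statics

Neither bound depends on the number of products or on their priors. In the exponential bandit, the bounds are also uniform in the period length.

Take ZCW's model with period length $\Delta$ and discount rate $r$, with $\Delta$ small enough that $T\ge4$. Allow any number of independent risky products. When good, product $i$ pays lumps $z_i$ at rate $\lambda_i$, where $\lambda_i\le\lambda$ and $\lambda_iz_i\le g$. A review says whether a lump arrived. The safe flow is $s<g$.

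**Corollary 4.6.** *In this model, $L\le K\log(3+\lambda/r)L^*$ for every $H$. If costs are uniform on $[0,\bar c]$ and ZCW's Assumption 3.4 holds, that is, $\bar c>(1+\lambda/r)(g-s)$, then*
$$L\le K\Big(1+\log\Big(2+\frac g{g-s}\Big)\Big)L^*.$$

*Proof.* Measure payoffs in units of $(1-e^{-r\Delta})/r$, so that qualities lie in $[0,g]$. Let $\nu_i$ be concentrated on "no news". Then we may take $p=1-e^{-\lambda\Delta}$, and
$$pT=\frac{1-e^{-\lambda\Delta}}{1-e^{-r\Delta}}\le1+\frac\lambda r.$$
Uniform costs have $A=1$ and $\bar h=1/\bar c$, so $\kappa<g/(g-s)$. ∎

Taking $\kappa=0$ and $A=1$ in (6) gives a second consequence.

**Corollary 4.7.** *In the trial version with concave $H$, the loss $L$ is at most an absolute constant times $L^*$.*

When all costs are zero, this is a discrete-time version of the fully disentangled problem of Lizzeri, Shmaya and Yariv (2024), with any number of projects and general signals.

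## 5 Limits to Approximation

Throughout this section $\chi=1$. Both results use markets in which the first review of a product is expensive, while later reviews can rule out progressively subtler defects. The platform needs a succession of better and better products to sell while it waits for cheap reviewers. Choosing which products to start reviewing is then a covering problem.

### 5.1 Unknown Cost Distribution

**Proposition 5.1.** *There is a constant $c_0>0$ with the following property. For arbitrarily large $T$, there are products and a finite family of cost distributions such that every policy that is not told the distribution has, for some member of the family, social loss at least*
$$c_0\Big(\frac{\log T}{\log\log T}\Big)^{1/3}L^*.$$
*The policy may randomize, know $T$, observe every buyer's cost and dictate her actions.*

Thus the best worst-case factor for schemes that do not know $H$ lies between $(\log T)^{1/3-o(1)}$, along this sequence of $T$, and $O(\log T)$. The distributions in the family are discrete and violate Assumption 3.1.

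### 5.2 Known Cost Distribution

**Proposition 5.2.** *There is a constant $c_1>0$ such that approximating $L^*$, or the seller's optimal loss, within a factor $c_1\log\log T$ is NP-hard when all numbers are written in binary. This holds with known uniform costs and with polynomially many possible posteriors for each product.*

The horizon in this reduction is exponential in the size of the covering problem. The result therefore does not exclude a constant factor for known $H$ in time polynomial in $T$.

## 6 Conclusion

With independent products, the joint design of prices and review bonuses reduces, up to a logarithmic factor in loss, to one-product stopping problems and a lottery. With concave costs the factor is constant when $\kappa$ is bounded. A power of the logarithm is necessary when the cost distribution is arbitrary and unknown.

We have not determined the best power, which lies between $1/3$ and $1$. The constant $K$ is large, and we have not optimized it. Lemma 4.2 uses independence, so correlated products remain open.

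## A Appendix: Proofs

### A.1 Proof of Lemma 4.1 (Survey)

Generate the surveyed costs as $H^{-1}(U)$ from independent uniform variables, with order statistics $U_{(i)}$. Conditioning on the survey will include these variables. Put
$$Z=\max_{i\in\{4,8,\dots,S\}}\max\Big\{\frac{i}{SU_{(i)}},\ \frac{SU_{(i)}}{i}\Big\}.$$
For $z\ge6$, a union bound and the Chernoff bound give, respectively,
$$\Pr\Big(U_{(i)}<\frac i{Sz}\Big)\le\binom Si\Big(\frac i{Sz}\Big)^i\le(3/z)^i,\qquad
\Pr\Big(U_{(i)}>\frac{iz}S\Big)\le\exp(-iz/8).$$
Summing over $i\ge4$ shows that $\Pr(Z>z)=O(z^{-4})$, uniformly in $S$. This bounds $\mathbb EZ^2$.

The bonus $c_{(i)}$ is accepted with probability $H(c_{(i)})\ge U_{(i)}\ge i/(SZ)$. Buying a review therefore loses at most $ZS\rho/i+c_{(i)}+e_j$ in expectation. This proves part 1.

For part 2, if $U_{(4)}>u$, then $S\le4Z/u$ and we are done. Otherwise take the largest index $i$ in the menu with $U_{(i)}\le u$. Then $c_{(i)}\le H^{-1}(u)$. Either $i=S$, or $u<U_{(2i)}\le2iZ/S$. In both cases $S/i\le2Z/u$. ∎

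### A.2 Proof of Lemma 4.2 (Value of a Review)

**Step 1: basic properties.** The function $\hat\ell$ is nondecreasing, and $\hat\ell(v\rho)\ge v\hat\ell(\rho)\ge v\rho$ for $v\in[0,1]$. Also,
$$\hat\ell_j=\min_i\{(S/i-\chi)\rho+\chi\rho_j+c_{(i)}\},$$
and $S/i\ge\chi$. Hence $P_l\hat\ell_j\le\hat\ell_j$ for all products $l$ and $j$. Induction gives $P_lF^n\le F^n$, so $D_l\ge0$.

Fix a deterministic policy attaining the minimum in (4). Suppose it reviews $j$ at some state. There $F=\hat\ell_j+P_jF$, so $D_j=\hat\ell_j$. Applying $P_l$ to the inequality $F\le\hat\ell_j+P_jF$, which holds everywhere, gives $P_lF\le\hat\ell_j+P_jP_lF$. Subtracting, $D_l\ge P_jD_l$ at that state. Thus every $D_l$ is a nonnegative supermartingale along the policy.

**Step 2: an initial segment.** Start the policy at $x_0=x$, and let $x_n$ be the state after $n$ reviews. Symbols without an argument, including $a$, refer to $x$. Let $W_n$ be the total weight $w_j$ of the products not yet reviewed. Let $\tau$ be the first $n$ at which one of the following holds, and label the outcome by the first case that applies:

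- (I) $W_n<1/2$;
- (II) $\max_j\mu_j(x_n)>\mu_a+\rho/4$;
- (III) the policy stops, or $n=S$;
- (IV) the policy is about to review $a$.

Consider $n<\tau$, or $n=\tau$ in case (III) or (IV). The set $\mathcal U$ of unreviewed products contains $a$. By independence, its members still have their beliefs from $x$. Therefore
$$\rho_a(x_n)\ge\mathbb E\Big[\max_{j\in\mathcal U}\theta_j-\theta_a\,\Big|\,x\Big]\ge W_n\rho\ge\rho/2.$$
Since (II) fails,
$$\rho(x_n)\ge\rho_a(x_n)-\rho/4\ge\rho_a(x_n)/2\ge\rho/4.\tag{7}$$
Since $a$ is unreviewed, every product $j$ satisfies
$$e_j(x_n)\ge\chi(\mu_a-\mu_j(x_n))^+.\tag{8}$$
In particular, $\hat\ell_j(x_n)\ge\hat\ell_j/4$ for $j\in\mathcal U$.

**Step 3: cases (I) and (IV).** Stop the supermartingale $D_j$ at $\tau$ or just before the first review of $j$, whichever comes first. This gives
$$D_j\ge\tfrac14\hat\ell_j\Pr(j\text{ is reviewed before }\tau).$$
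In case (I), the reviewed products have weight above $1/2$. In case (IV), $D_a(x_\tau)=\hat\ell_a(x_\tau)\ge\hat\ell_a/4$. Hence
$$\Pr(\mathrm I)\le8\sum_jw_jD_j/\hat\ell_j,\qquad\Pr(\mathrm{IV})\le4D_a/\hat\ell_a.$$

**Step 4: case (III).** Let $Y$ be the total nominal price paid before $\tau$. Then $F=\mathbb E[Y+F(x_\tau)]$. If the policy stops, (7) gives $F(x_\tau)\ge S\rho/4$. If $\tau=S$, it gives $Y\ge S\rho/4$. Hence
$$\Pr(\mathrm{III})\le4F/(S\rho).$$

**Step 5: case (II).** Fix $j\ne a$ and $n<\tau$. Let $x'$ agree with $x_n$ on product $j$ and with $x$ elsewhere. We have
$$\theta^*-\theta_a\le\Big(\max_{l\ne j}\theta_l-\theta_a\Big)+(\theta_j-\theta_a)^+.$$
Under $x'$, the first term has expectation at most $\rho$ and the second at most $\rho_a(x_n)$. By Step 2,
$$\rho(x')\le\rho+\rho_a(x_n)\le3\rho_a(x_n)\le6\rho(x_n).$$
Moreover, $e_j(x')$ equals the right side of (8). Thus $\hat\ell_j(x')\le6\hat\ell_j(x_n)$.

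Now condition on the entire review sequences of all products other than $j$. This leaves the law of $j$'s reviews unchanged. The number of reviews of $j$ taken before $\tau$ becomes a stopping rule for $j$ alone, with at most $S$ reviews. It is not a bargain. Averaging over the other sequences gives
$$S\,\mathbb E[(\mu_j(x_\tau)-\mu_a)^+]\le24\,\mathbb E[\text{the part of }Y\text{ spent on }j].$$
Summing over $j\ne a$ yields $\Pr(\mathrm{II})\,S\rho/4\le24F$, that is,
$$\Pr(\mathrm{II})\le96F/(S\rho).$$

The four probabilities sum to one, which proves the lemma. ∎

### A.3 Proof of Lemma 4.4 (Comparison with the Planner)

**Case $pV_n\le1/2$.** Generate each of the planner's reviews by first tossing an independent coin. With probability $1-p$ the review is *blank* and is drawn from $\nu_i$. Otherwise it is drawn from the residual distribution.

With probability at least $1-pV_n\ge1/2$, all her reviews in the first $n$ periods are blank. The probability of any such history does not depend on the types. Conditional on it, the product she takes to be the leader therefore has expected regret at least $\bar\rho_1$. Hence $\bar\rho_{n+1}\ge\bar\rho_1/2$. Since $F\le S\rho$ and $R_k\le\bar\rho_1$, the bound follows.

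**Case $pV_n>1/2$.** Condition on survey $k$. Run the planner's policy from the prior, on the same types but with fresh buyers and reviews. Let $z_t$ be the posterior given both the seller's history before phase $k$ and the planner's history before period $t$. Then $z_1=x^k$ and
$$\mathbb E[F(z_t)-F(z_{t+1})]=\mathbb E[u_tD_{j_t}(z_t)].$$

By (4), $D_j\le\min\{\hat\ell_j,S\rho\}$. Apply part 2 of Lemma 4.1 at $vu$. For every $v\in(0,1]$, it gives
$$uD_j\le\chi u\rho_j+uH^{-1}(vu)+4Z\rho/v.$$
Take $v=v_t=\frac12\sqrt{t/n}$, so that $\sum_{t\le n}1/v_t\le4n$.

The state $z_t$ contains the information in both $x^k$ and $y_t$. Therefore
$$\mathbb E\rho(z_t)\le R_k,\qquad \mathbb EF(z_{n+1})\le S\bar\rho_{n+1},\qquad \mathbb E[u_t\rho_{j_t}(z_t)]\le\mathbb E[u_t\rho_{j_t}(y_t)].$$
The left sides are restricted to the event that the phase starts. Summing over $t\le n$ gives
$$\mathbb EF(x^k)\le X_n+B_n+16Zn R_k+S\bar\rho_{n+1}.\qquad∎$$

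### A.4 Proof of Proposition 4.5 (Approximation Guarantee)

All implied constants below are absolute. Choose a power $\epsilon$ of $1/2$ with $112\cdot16K_0\epsilon\le1/8$. Put $k^*=\lfloor\log_2T\rfloor$ and
$$n_k=\lfloor\epsilon2^k\rfloor,\qquad Q_k=2^kR_k,$$
$$\Gamma_k=2^{k+1}\bar\rho_{n_k+1}+\mathbf 1\{pV_{n_k}>1/2\}(B_{n_k}+X_{n_k}).$$
The positive values of $n_k$ are distinct powers of two.

**Step 1: summing the phases.** By Lemmas 4.3 and 4.4, the expected charge of phase $k$, given its survey, is at most
$$112\Gamma_k+\Big(\frac14+\frac Z{8K_0}\Big)Q_k.\tag{9}$$
The charge includes $2^k\rho(x^{k+1})$, and $\mathbb EZ\le K_0$. Hence
$$Q_{k+1}\le224\Gamma_k+\tfrac34Q_k.$$
Since $Q_2=4\bar\rho_1\le4L^*$, we obtain
$$\sum_{k=2}^{k^*+1}Q_k=O\Big(L^*+\sum_{k=2}^{k^*}\Gamma_k\Big).$$

The survey of phase $k$ loses $Q_k$ in expectation. By Lemma 4.1, the reviews lose at most the expectation of $Z$ times (9). So the undiscounted loss in the phase is $O(Q_k+\Gamma_k)$.

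For $k>k^*$, use $F\le S\rho$ in Lemma 4.3 instead. As $R_k$ is nonincreasing, the phase loses $O(2^kR_{k^*+1})$ before discounting. It is preceded by $2^k-4$ survey periods, so its discount factor is $O(\exp(-2^k/T))$. These phases together contribute $O(TR_{k^*+1})=O(Q_{k^*+1})$. Thus
$$L=O\Big(L^*+\sum_{k=2}^{k^*}\Gamma_k\Big).\tag{10}$$

**Step 2: the general bound.** Since $(1-1/T)^{T-1}\ge1/3$, the planner's undiscounted loss in periods $t\le T$ is at most $3L^*$. If $n_k\ge1$, monotonicity gives
$$2^k\bar\rho_{n_k+1}\le\frac2\epsilon\sum_{n_k/2<t\le n_k}\bar\rho_t.$$
These ranges of $t$ are disjoint. The phases with $n_k=0$ contribute $O(\bar\rho_1)$ in total. So the first terms of the $\Gamma_k$ sum to $O(L^*)$.

For $n\le T$, inequality (1) gives $B_n\le6L^*$. Since $\chi u\rho_j\le\rho+ue_j$, expression (2) gives $X_n\le3L^*$. Finally, $pV_{n_k}>1/2$ requires $n_k>1/(2p)$. This holds for $O(\log(2+pT))$ indices $k\le k^*$. Substituting in (10) proves (5).

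**Step 3: the bound under Assumption 3.1.** The assumption and (1) give
$$B_n\le2A\sum_{t\le n}\sqrt{t/n}\;\mathbb EC(u_t).$$
For fixed $t$, the sum of $\sqrt{t/n}$ over powers of two $n\ge t$ is less than $4$. Hence $\sum_{k\le k^*}B_{n_k}\le24AL^*$.

If $\chi=0$, then $X_n=0$ and we are done. Suppose $\chi=1$ and $\bar h<\infty$, so that $C(u)\ge u^2/(2\bar h)$. When $pV_n>1/2$ and $n\le T$, the Cauchy–Schwarz inequality gives
$$X_n\le gV_n\le2gpV_n^2\le2gpn\sum_{t\le n}\mathbb Eu_t^2\le12\kappa\frac nTL^*.$$
The terms $X_{n_k}$ that appear in (10) therefore sum to at most
$$3L^*\sum_{i\ge0:\,2^i\le T}\min\{1,\ 4\kappa2^i/T\}=O(\log(2+\kappa))\,L^*.$$
This proves (6). ∎

### A.5 The Markets Used in Section 5

Fix $m\ge2$ and a nonempty family $\mathcal I$ of subsets of $\{1,\dots,m\}$. Put $M=1000m^3$ and $\pi_k=M^{-k}$. Take positive numbers $d_0,\dots,d_m$ with
$$d_0=1,\qquad d_1\le\pi_m/m,\qquad d_{k+1}\le d_k/4.\tag{11}$$
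Set
$$T=M/d_m,\qquad \eta=\frac1{(m+1)|\mathcal I|T}.$$
We write qualities as nonpositive numbers. Adding $1/\eta$ to all of them puts the market in the form of Section 3 and changes no loss.

There is a safe product of quality $-2d_1$, and one risky product for each $I\in\mathcal I$. For each $k\in\{0,\dots,m\}$, a risky product has *defect* $k$ and quality $-d_k/\eta$ with probability $\eta$. These types are mutually exclusive. Otherwise its quality is $0$. The probability that any product is defective is at most $1/T$.

A review of product $I$ has a random *depth*, independent of the type. The depth is $k\in I$ with probability $\pi_k$, and is $0$ otherwise. The review displays its depth and identifies any defect whose index is at most that depth.

For $1\le k\le m$, say the market is in *stage* $k$ if no defect has been found and the greatest depth so far is $k-1$. The market starts in stage 1. A product is *opened* when it receives its first review, provided the market is then in some stage.

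By Bayes' rule, an unreviewed risky product has mean in $[-2,-1]$. A product whose deepest review has depth $k-1$ and found no defect has mean
$$-\frac{d_k+\dots+d_m}{1-k\eta}\in[-2d_k,-d_k].$$
In any stage, $\theta^*\in[-2d_1,0]$, and $\theta^*=0$ with posterior probability at least $1-1/T$. Its posterior mean is thus at least $-d_m/2$. Consequently, in stage $k$,
$$d_k/2\le\rho\le2d_k,\qquad\rho_j\ge1/2\ \text{ for every unreviewed risky product }j.\tag{12}$$

Let $J\subseteq\{1,\dots,m\}$ contain $m$. Define
$$k^+=\min\{l\in J:l\ge k\},\qquad b_k=\pi_{k^+}/m,\qquad \ell(\rho)=\min_{0<u\le1}\{\rho/u+H^{-1}(u)\}.$$
A seller who knows $H$ can buy a review of $j$ at an expected loss of at most $\ell(\rho)+e_j$.

In the rest of the appendix we replace discounting by a game that ends with probability $1/T$ after each period. Expected losses are unchanged.

**Lemma A.1.** *Suppose $b_k\le\ell(d_k)\le2b_k$ for $1\le k\le m$.*

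1. *If $\sigma$ members of $\mathcal I$ cover $J$, a seller who knows $H$ can attain loss at most $10\sigma$.*
2. *A policy with social loss $\Lambda$ opens at most $2\Lambda$ products in expectation. Call a run* regular *if the greatest depth takes every value in $J$ before a defect is found or the game ends. The run is irregular with probability at most $(10m\Lambda+1)/M$.*

*Proof.* For part 1, first buy one review of each product in the cover. Each costs at most $\ell(2d_1)+2\le3$. Then, in stage $k$, buy reviews of a product in the cover that contains $k^+$. Each costs at most
$$\ell(2d_k)+2d_1\le6b_k,$$
and has depth $k^+$ with probability $mb_k$. Reaching or passing the next member of $J$ thus costs at most $6/m$ in expectation.

Stop buying reviews as soon as the market leaves the stages. If depth $m$ has been reached without a defect, sell that product at no further loss. If a defect has been found, sell the safe product forever. This last event contributes at most $(1/T)\cdot2d_1T\le1$. The total is at most $3\sigma+7\le10\sigma$.

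For part 2, the bound on openings follows from (12). An irregular run requires one of three events.

- *A defect is found.* This has probability at most $1/T\le1/M$.
- *The game ends after a period that began in a stage.* By (12), the expected number of such periods is at most $2\Lambda/d_m$. So this event has probability at most $2\Lambda/M$.
- *A review in some stage $k$ has depth greater than $k^+$.* If a period's conditional review probability is $u$, this happens with probability at most $2umb_k/M$. By (1) and (12), the conditional loss in that period is at least
$$\frac{d_k}2+C(u)\ge\frac u4\Big(\frac{2d_k}u+H^{-1}(u/2)\Big)\ge\frac{ub_k}4.$$
Summing over periods, this event has probability at most $8m\Lambda/M$.

Adding the three bounds completes the proof. ∎

### A.6 Proof of Proposition 5.1 (Unknown Cost Distribution)

**The family.** Let $q\ge4$ and $m=q(q+1)$. Divide $\{1,\dots,m\}$ into $q$ consecutive blocks of length $q+1$. Write $\bar k$ for the last element of the block containing $k$.

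The set $J$ consists of the last element of each block, together with one element $k_j$ among the first $q$ elements of each block $j$. Let $\mathcal I$ consist of all $q^q$ such sets.

Put $u_1=\pi_m$ and $u_{m+1}=0$. For $k<m$, put
$$u_{k+1}=\begin{cases}u_kM^{-(q+1)}&\text{if }k\ne\bar k,\\ u_kM^{-(m+1)}&\text{if }k=\bar k.\end{cases}$$
Set $d_k=u_k\pi_{\bar k}/m$ for $1\le k\le m$. These numbers satisfy (11). Neither they, nor the products, nor $T$ depend on $J$. Also $\log T=\Theta(q^3\log q)$.

Define $H_J$ by letting its quantile function equal $b_k$ on $(u_{k+1},u_k]$ and $b_1$ on $(u_1,1]$. Since $k^+\le\bar k$, taking $u=u_k$ shows that $\ell(d_k)\le2b_k$. For the lower bound, if $u>u_{k+1}$, then $H_J^{-1}(u)\ge b_k$. If $0<u\le u_{k+1}$, then
$$d_k/u\ge M^{q+1}\pi_{\bar k}/m\ge b_k.$$
Lemma A.1 therefore applies. Since $J\in\mathcal I$, we have $L^*\le10$ under every $H_J$.

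**Future blocks are unlikely to be revealed.** Draw $k_1,\dots,k_q$ independently and uniformly. Fix a policy, and let $\Lambda$ be its social loss averaged over this draw. We show that $\Lambda\ge q/16$, so we may assume $\Lambda\le q$.

Generate each cost as $H_J^{-1}(U)$ with $U$ uniform. Say that a *leak* occurs if a buyer arriving in stage $k$ has $U\le u_{\bar k+1}$. In one such period this has probability at most
$$u_kM^{-(m+1)}\le md_k/M.$$
By (12), a leak ever occurs with probability at most $2m\Lambda/M$. The probability of a leak or an irregular run is thus at most
$$(12m\Lambda+1)/M\le1/6.$$

Let $O_j$ be the set of products opened until the first of the following events:

- a review reaches or passes the end of block $j$, or finds a defect (include this review);
- a leak occurs (exclude this buyer);
- the game ends.

All costs observed up to that point depend on $J$ only through $k_1,\dots,k_j$. Hence $O_j$ is independent of $k_{j+1}$.

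**Many products must be opened.** Each product contains exactly one of the $q$ candidates for $k_{j+1}$. For $j<q$, the event
$$E_j=\{|O_j|\le q/4\text{ and some member of }O_j\text{ contains }k_{j+1}\}$$
therefore has probability at most $1/4$.

On a regular run without leaks, $\varnothing\ne O_1\subseteq\dots\subseteq O_q$, and some member of $O_{j+1}$ contains $k_{j+1}$. If also $|O_q|\le q/4$, at most $q/4-1$ of the $q-1$ inclusions are strict. Then at least $3q/4$ of the events $E_j$ occur. By Markov's inequality, this has probability at most $1/3$.

It follows that $|O_q|>q/4$ with probability at least $1/2$. Lemma A.1 gives $2\Lambda\ge q/8$. For some $J$, the social loss is therefore at least $(q/160)L^*$. Finally,
$$q=\Theta\big((\log T/\log\log T)^{1/3}\big).\qquad∎$$

### A.7 Proof of Proposition 5.2 (Known Cost Distribution)

We use the following theorem. For some $c>0$, it is NP-hard to approximate the minimum size of a set cover of an $m$-element universe within a factor $c\log m$ (Raz and Safra, 1997; Dinur and Steurer, 2014).

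Let $\mathcal I$ be an instance with universe $J=\{1,\dots,m\}$ and minimum cover size $\sigma\le m$. Let costs be uniform on $[0,M^m]$, and put $d_k=b_k^2/M^m$ for $1\le k\le m$. Condition (11) holds, and
$$\ell(d_k)=2\sqrt{M^md_k}=2b_k.$$
The market can be written down in polynomial time. Each product has $O(m)$ possible posteriors.

By Lemma A.1, both the seller's optimal loss and $L^*$ are at most $10\sigma$. The planner's optimal run is therefore regular with probability at least $1-(100m^2+1)/M\ge1/2$. The products opened on a regular run cover $J$, so $2L^*\ge\sigma/2$. Both optimal losses thus lie in $[\sigma/4,10\sigma]$.

Approximating either loss within a factor $\alpha$ approximates $\sigma$ within a factor $40\alpha$. Since $T=m^2M^{3m+1}$, we have $\log\log T=\Theta(\log m)$, which completes the proof. ∎
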